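\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\B{\mathbf{B}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\G{\mathbf{G}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\cZ{\mathcal{Z}}

\title[Dimension-free rates in semi-infinite optimization]{Dimension-free rates for the joint+marginal hierarchy in semi-infinite polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the semi-infinite program
\[f^*=\inf_{\x\in\X}\{f(\x):\ g(\x,\y)\le0\ \text{ for all }\y\in\Y_\x\},\]
with polynomial data, $\X\subset[-1,1]^n$ and $\Y_\x\subset\R^p$. Lasserre's algorithm replaces $\Phi(\x)=\max_{\y\in\Y_\x}g(\x,\y)$ by a polynomial majorant $\Phi_d$, computed at order $d$ of the ``joint+marginal'' semidefinite hierarchy. We determine how large $d$ must be when $n$ grows. If $\Y_\x$ does not depend on $\x$, the $L_1$ error is $O(1/d)$ up to a power of $\log d$, with a constant \emph{independent of $n$}. In general the rate is $1/\sqrt d$, again up to logarithms and independently of $n$, once the constraints on $\y$ are relaxed by an amount $\eta$ that enters only through $\log(1/\eta)$. For integer data no relaxation is needed, and $n$ enters only through $\log n$. Both exponents are optimal. No sparsity, symmetry, convexity or constraint qualification is assumed.
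\end{abstract}

\maketitle

\section{Introduction}
Let $f,g$ be polynomials, and let $\X\subset\B:=[-1,1]^n$ and $\Y_\x\subset\R^p$ be compact basic semi-algebraic sets. The associated semi-infinite program is
\[f^*=\inf_{\x\in\X}\{f(\x):\Phi(\x)\le0\},\qquad \Phi(\x):=\max_{\y\in\Y_\x}g(\x,\y).\]

Lasserre \cite{sip} proposed to treat it without discretizing $\Y_\x$. One semidefinite program, of order $d$ in the joint+marginal hierarchy \cite{jm}, yields a polynomial $\Phi_d\ge\Phi$ with a sum of squares certificate. The constraint $\Phi\le0$ is then replaced by $\Phi_d\le\epsilon$. The same construction approximates sets defined with quantifiers \cite{quant}. It is justified by the convergence $\Phi_d\to\Phi$ in $L_1(\B)$. But the matrices involved have size $\binom{n+p+d}{d}$, and \cite{sip} recommends keeping $d$ fixed. This raises the question of whether a fixed order guarantees anything when there are many decision variables.

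Known rates do not answer it. Those for volume computation and for generalized moment problems \cite{KH,STL} use a Positivstellensatz in all the variables, and they deteriorate with the dimension. The optimal rates announced in \cite{opt} for minimizing one polynomial (see also \cite{ZG}) have constants that depend on the instance.

Majorants of dimension-free degree have been studied in pseudorandomness and learning theory \cite{DKN,Kane1,KSV}. The closest result is the recent theorem of \cite{PTF}: under the Gaussian measure, the sign of a polynomial of degree $k$ has majorants with $L_1$ error $\epsilon$ and degree $k^2/\epsilon^2$, up to logarithms. There is no inner optimization problem in that setting. Here $\Phi$ is known only implicitly, and the majorant must come with a Putinar certificate, jointly in $(\x,\y)$, for arbitrary and possibly degenerate constraints.

\subsection*{Contribution.}
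Fix $p$, the degree of the data and the number of constraints on $\y$. Let $e_d$ be the $L_1$ error at order $d$, and let $\|g\|$ be the $L_2$ norm of the coefficients of $g(\x,\cdot)$, both for the uniform probability measure $\mu$ on $\B$. We prove the following, with constants independent of $n$.
\begin{itemize}
\item If the constraints on $\y$ do not involve $\x$, then $e_d\le C\|g\|(\log d)^C/d$ (Theorem \ref{thA}).
\item In general, $e_d\le\int(\Phi^\eta-\Phi)\,d\mu+C\|g\|(\log(d/\eta))^C/\sqrt d$, where $\Phi^\eta$ is the value function with the constraints relaxed by $\eta$ (Theorem \ref{thB}). For integer coefficients bounded by $H$, this gives $e_d\le C\|g\|(\log(ndH))^C/\sqrt d$ (Corollary \ref{corint}).
\item Neither exponent can be improved, even by polynomial majorants without a certificate (Theorem \ref{thC}).
\end{itemize}
Thus, for a fixed index set, any prescribed relative $L_1$ accuracy is reached by a semidefinite program of size polynomial in $n$.

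The proof observes the coefficients of the inner problem through a noise adapted to their derivatives. Each observation yields a local certificate. The likelihood of an observation is the square of a rational function of $\x$, whose denominator can be inverted approximately in a degree independent of $n$. These squares glue the local certificates together.

\section{Notation, definitions and preliminary results}
We write SOS for sum of squares, $|\cdot|$ for Euclidean norms, $\|\cdot\|_t$ for the norm of $L_t(\mu)$, and $\R[\x]_K$ for the polynomials of degree at most $K$. Positive constants $C,c$ may change from line to line and \emph{never depend on $n$}. In this section they may depend on $K$, unless they are called absolute.

We use the Markov--Luk\'acs theorem in this form: a polynomial of degree $l$ that is nonnegative on $[a,b]$ equals $(t-a)\sigma_1(t)+(b-t)\sigma_2(t)$, with $\sigma_i$ SOS of degree at most $l$.

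\subsection*{Polynomials on the box}
By \cite[Theorems 7 and 8]{CW}, a nonzero $q\in\R[\x]_K$ satisfies, with absolute constants,
\begin{equation}\label{cw}
\|q\|_t\le(Ct)^K\|q\|_1\quad(t\ge1),\qquad \mu(|q|\le\delta\|q\|_2)\le CK\delta^{1/K}.
\end{equation}
H\"older's inequality gives $\|ab\|_2\le\|a\|_{4D}\|b\|_2^{1-1/D}\|b\|_4^{1/D}$. Hence, again with an absolute constant,
\begin{equation}\label{mult}
\|ab\|_2\le(CD)^K\|a\|_2\|b\|_2\qquad(a\in\R[\x]_K,\ b\in\R[\x]_D,\ K,D\ge1).
\end{equation}

\subsection*{Iterated gradients}
Let $\omega$ be uniform on the product of spheres $(S^2)^n$, and let $x_i$ be the third coordinate of $\omega_i$. Then $\x$ has law $\mu$, and we regard functions of $\x$ as functions of $\omega$. Let $X_1,\dots,X_{3n}$ be the infinitesimal rotations of the factors about their coordinate axes. These are skew-adjoint derivations that commute with the Laplacian $\Delta=\sum_aX_a^2$. Let $\nabla^jF$ be the array of all $X_{a_1}\cdots X_{a_j}F$. Then
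\begin{equation}\label{leib}
\|\nabla^jF\|_2^2=\langle(-\Delta)^jF,F\rangle,\qquad
|\nabla^j(F\cdot F')|\le\sum_{i=0}^j\binom ji|\nabla^iF|\,|\nabla^{j-i}F'|.
\end{equation}
The second formula also holds for inner products of vector-valued functions. The Legendre product of multidegree $\alpha$ is an eigenfunction of $-\Delta$. Its eigenvalue $\sum_i\alpha_i(\alpha_i+1)$ is an even integer between $l$ and $l(l+1)$, where $l=\sum_i\alpha_i$.

Put $\Gamma_j(q,q')=\nabla^jq\cdot\nabla^jq'$ and $\Gamma_j(q)=\Gamma_j(q,q)$. For eigenfunctions with eigenvalues $a,b$ one has $2\Gamma_{j+1}=(\Delta+a+b)\Gamma_j$. So, with $\Pi_a$ the spectral projections of $-\Delta$,
\begin{equation}\label{gam}
\Gamma_j(q,q')=\sum_{a,b,l}\Big(\frac{a+b-l}2\Big)^j\,\Pi_l(\Pi_aq\;\Pi_bq').
\end{equation}
For $q,q'\in\R[\x]_K$ this lies in $\R[\x]_{2K}$, and the numbers $(a+b-l)/2$ are integers of modulus at most $3K^2$. We also obtain the classical expansion (see \cite{Led})
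\begin{equation}\label{heat}
e^{t\Delta}\big((e^{-t\Delta}q)^2\big)=\sum_{j\ge0}\frac{(2t)^j}{j!}\Gamma_j(q),\qquad q\in\R[\x].
\end{equation}

For $0<\tau\le1/(3K)$ define
\[G_\tau(q,q'):=\sum_{j\ge1}\tau^{2j}\Gamma_j(q,q')\in\R[\x]_{2K},\qquad G_\tau(q):=G_\tau(q,q).\]
By \eqref{leib}, $\|G_\tau(q)\|_1\le C\tau^2\|q\|_2^2$. For $V\in\R[\x]_K^N$ let $\G_\tau$ be the matrix $(G_\tau(V_a,V_b))_{a,b}$, which is positive semidefinite on $\B$. The Hilbert space valued polynomial $J=(\tau^j\nabla^jq)_{j\ge0}$ satisfies
\begin{equation}\label{jet}
|J|^2=q^2+G_\tau(q),\qquad \tau^2|\nabla J|^2=G_\tau(q),\qquad|\nabla^iJ|\le\tau^{-i}|J|.
\end{equation}
The idea of comparing a polynomial with all its derivatives at a point comes from the study of Gaussian threshold functions \cite{Kane2,OST,KM}.

\subsection*{Regular polynomials}
\begin{defn}
A polynomial $S\in\R[\x]$ is \emph{$\lambda$-regular} if $|\nabla^jS|\le\lambda^jS$ on $(S^2)^n$ for all $j\ge0$.
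\end{defn}
Sums of $\lambda$-regular polynomials are $\lambda$-regular. By \eqref{leib}, the parameters $\lambda$ add under products.

\begin{lemma}\label{reg}
{\rm(a)} $q^2+G_\tau(q)$ and $G_\tau(q)$ are $(2/\tau)$-regular.

{\rm(b)} Let $\mathbf M(\x)$ be a symmetric $N\times N$ polynomial matrix, positive definite on $\B$. If $v^T\mathbf Mv$ is $\lambda$-regular for all $v\in\R^N$, then $\det\mathbf M$ is $(N!\,N\lambda)$-regular.
\end{lemma}
\begin{proof}
For (a), apply \eqref{leib} and \eqref{jet} to $J\cdot J$, and argue likewise with the term $j=0$ omitted from $J$. For (b), fix a point. After a constant congruence, $\mathbf M=I$ there. Polarization gives $|\nabla^j\mathbf M_{ab}|\le\lambda^j$ at that point, and so $|\nabla^j\det\mathbf M|\le N!(N\lambda)^j$.
\end{proof}

\begin{lemma}\label{inv}
Let $S\in\R[\x]_K$ be $\lambda$-regular, with $S\ge1$ on $\B$, and let $D\ge K\ge1$. Then, with an absolute constant $C$,
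\[\min_{s\in\R[\x]_D}\|1-Ss\|_2\le(CD)^K\|S\|_2\,e^{-\sqrt D/(6\lambda)}.\]
\end{lemma}
\begin{proof}
Differentiating $S\cdot S^{-1}=1$ gives $|\nabla^jS^{-1}|\le\sum_{i\ge1}\binom ji\lambda^i|\nabla^{j-i}S^{-1}|$ for $j\ge1$. By induction, $|\nabla^jS^{-1}|\le j!(2\lambda)^j$. By \eqref{leib}, the $L_2$ distance $\varrho$ from $S^{-1}$ to $\R[\x]_D$ is at most $j!(2\lambda/\sqrt D)^j$. The choice $j=\lfloor\sqrt D/(6\lambda)\rfloor$ gives $\varrho\le3e^{-\sqrt D/(6\lambda)}$.

The optimal residual $w=1-Ss$ is orthogonal to $S\,\R[\x]_D$. Hence $\|w\|_2^2=\langle Sw,S^{-1}\rangle\le\varrho\|Sw\|_2$, and we conclude by \eqref{mult}.
\end{proof}

\subsection*{Two estimates on the local variation}
The first estimate adapts Kane's strong anticoncentration argument \cite[\S2.4]{Kane2} to the box.

\begin{lemma}\label{anti}
For $q\in\R[\x]_K$ and $t\ge1$, one has $\mu\big(q^2<t^2G_\tau(q)\big)\le Ct\tau$.
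\end{lemma}
\begin{proof}
By \eqref{jet} it suffices to show that $\Pr(|J|<b|\nabla J|)\le Cb$ for $b>0$. Let $v_i$ be independent uniform unit tangent vectors at $\omega_i$. The geodesic flow $\omega_i(\vartheta)=\omega_i\cos\vartheta+v_i\sin\vartheta$ preserves the law of $(\omega,v)$. Let $T(\vartheta)$ be the inner product of $J(\omega(\vartheta))$ with an independent standard Gaussian vector in the finite-dimensional span of the range of $J$.

Then $T$ is a trigonometric polynomial of degree at most $K$. Unless $T=0$, we have $|T'/T|\le K+\sum_l|e^{i\vartheta}-z_l|^{-1}$ for at most $2K$ complex numbers $z_l$. By stationarity, $\Pr(|T(0)|<b|T'(0)|)\le Cb$.

Given $\omega$, we have $\E T(0)^2=|J|^2$, $\E T'(0)^2=|\nabla J|^2/2$ and $\E T'(0)^4\le9|\nabla J|^4$. By the Paley--Zygmund and Markov inequalities, with conditional probability at least $c$ both $|T'(0)|\ge c|\nabla J|$ and $|T(0)|\le C|J|$ hold. The claim follows.
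\end{proof}

The second estimate is responsible for the rate $1/d$. It requires nothing of the law of $V$, which may be singular.

\begin{lemma}\label{conv}
Let $V\in\R[\x]_K^N$ with $\|V\|_2\le1$, and let $F:\R^N\to\R$ be convex and $1$-Lipschitz. For $\xi\in\R^N$ and $w=\G_\tau^{1/2}\xi$,
\begin{equation}\label{second}
\int\big(F(V+w)+F(V-w)-2F(V)\big)\,d\mu\le C\tau^2(1+|\xi|^2).
\end{equation}
\end{lemma}
\begin{proof}
Put $t=\tau^2/2$. Draw $\omega'$ from $\omega$ using the Markov kernel $e^{t\Delta}$, and let $W=(e^{-t\Delta}V)(\omega')-V(\omega)$. Fix $\omega$ and take expectations over $\omega'$, so that $\E W=0$. For $v\in\R^N$ let $q=v\cdot(V-V(\omega))$ and $\gamma=G_\tau(q)(\omega)=v^T\G_\tau(\omega) v$.

By \eqref{gam} and the inversion of a Vandermonde matrix,
\[\Gamma_j(q)\le C(3K^2)^j\sum_{i=1}^{6K^2}\Gamma_i(q)\qquad(j\ge1).\]
So the first $6K^2$ terms of the series for $\gamma$ carry a fixed fraction of its sum, and \eqref{heat} gives $\E(v\cdot W)^2\ge c\gamma$.

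Next let $a$ be the polynomial in \eqref{heat}. At $\omega$ we have $|\nabla^iq|\le\tau^{-i}\sqrt\gamma$ for all $i\ge0$, and therefore $|\nabla^ja|\le e(2/\tau)^j\gamma$. Applying \eqref{heat} to $a$ gives $\E(v\cdot W)^4\le e^6\gamma^2$. By H\"older's inequality, $\E|v\cdot W|\ge2c_1\sqrt\gamma$ for some $c_1=c_1(K)>0$.

Suppose that a vector field $w$ satisfies
\begin{equation}\label{ell}
(v\cdot w)^2\le c_1^2\,v^T\G_\tau v\qquad\text{for all }v.
\end{equation}
The compact convex set $\{\E[\varphi W]:|\varphi|\le1/2\}$ has support function $\frac12\E|v\cdot W|$, so it contains $w(\omega)$. After centering $\varphi$, we get $w=\E[\varphi W]$ with $\E\varphi=0$ and $|\varphi|\le1$. Jensen's inequality for the densities $1\pm\varphi$ gives
\[F(V+w)+F(V-w)\le2\,\E F\big((e^{-t\Delta}V)(\omega')\big).\]
Now integrate over $\omega$. As $\omega'$ is uniform, the left side of \eqref{second} is at most $2\|e^{-t\Delta}V-V\|_2\le C\tau^2$.

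Finally let $w=\G_\tau^{1/2}\xi$ and $\tau'=\tau(1+|\xi|/c_1)$. If $\tau'\le1/(3K)$, then $\G_{\tau'}-(\tau'/\tau)^2\G_\tau$ is positive semidefinite, so \eqref{ell} holds with $\tau'$ and the integral is at most $C\tau'^2$. Otherwise it is at most $2\|w\|_1\le C\tau|\xi|\le C\tau'^2$.
\end{proof}

\section{Main result}
Let $g,h_1,\dots,h_m\in\R[\x,\y]$ have degree at most $k$, with $k\ge2$, and let
\[\Y_\x=\{\y\in\R^p:h_j(\x,\y)\ge0,\ j=1,\dots,m\}.\]
As in \cite{sip}, we assume $\Y_\x\ne\emptyset$ for all $\x\in\B$. We make the Archimedean assumption explicit by taking $h_1=1-|\y|^2$. \emph{From now on, constants depend only on $k,p,m$, unless stated otherwise.}

Let $Q_d$ be the cone of polynomials $\sigma_0+\sum_j\sigma_jh_j+\sum_i\sigma_i'(1-x_i^2)$, with SOS multipliers and all terms of degree at most $2d$. The program of order $d$ in \cite{sip}, and its error, are
\begin{equation}\label{sdp}
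\rho_d^*=\inf\Big\{\int q\,d\mu:\ q\in\R[\x]_{2d},\ q-g\in Q_d\Big\},\qquad e_d=\rho_d^*-\int\Phi\,d\mu.
\end{equation}
Any optimal solution $\Phi_d$ satisfies $\Phi_d\ge\Phi$ on $\B$ and $\|\Phi_d-\Phi\|_1=e_d$.

For $a=\sum_\beta a_\beta(\x)\y^\beta$ put $\|a\|^2=\sum_\beta\|a_\beta\|_2^2$. Positive scaling of the $h_j$ does not change \eqref{sdp}, so we assume $\|h_j\|\le1$ for $j\ge2$. For $\eta\ge0$ let
\[\Phi^\eta(\x)=\max\{g(\x,\y):|\y|\le1,\ h_j(\x,\y)\ge-\eta,\ j=2,\dots,m\}.\]
By homogeneity we take $\|g\|=1$ when proving Theorems \ref{thA} and \ref{thB}. For monomials $\y^\beta$ of degree at most $k$, telescoping gives $1-\y^{2\beta}\in Q_k$. Summing over these monomials,
\begin{equation}\label{triv}
\psi^0:=\tfrac12\textstyle\sum_\beta(g_\beta^2+1)\quad\text{satisfies}\quad\psi^0-g\in Q_k,\quad|\Phi^\eta|\le\psi^0,\quad\|\psi^0\|_1\le C.
\end{equation}
This settles both theorems whenever their error term exceeds a fixed positive constant.

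We need two ingredients:
\begin{itemize}
\item a certificate for the inner problem whose coefficients are known only approximately, and
\item a way of gluing such certificates.
\end{itemize}

\subsection{A local certificate}
In this subsection the numbers of variables and of generators are bounded by a constant. Given $\Lambda\ge2$, call a polynomial \emph{moderate} if its degree is at most $\Lambda^C$ and its coefficients are at most $\exp(\Lambda^C)$ in modulus. The exponent $C$ will be increased only a bounded number of times.

Let $R\ge1$ be moderate. By telescoping, $R^l-v^{2\beta}$ lies in the quadratic module of $R-|v|^2$ for each monomial $v^\beta$ of degree $l$. So for each moderate $a$ there is a moderate constant $M$ such that $M\pm a$ lie in this module, with moderate multipliers. We call this the \emph{ball bound}.

The next lemma turns a refutation in a preordering into one in a quadratic module. It uses the geometrically spaced nodes of Newman \cite{New}. A logarithmic gap between the two types of certificate also appears, for fixed data, in \cite{opt}.

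\begin{lemma}\label{put}
Suppose $-1=\sum_I\sigma_I\prod_{i\in I}f_i$, with moderate $f_i\in\R[v]$ and moderate SOS $\sigma_I$. Suppose that $R-|v|^2$ is a sum of some of the $f_i$, with $R\ge1$. Then $-1=\sigma_0+\sum_i\sigma_if_i$ with moderate SOS $\sigma_i$.
\end{lemma}
\begin{proof}
Call a moderate $a$ \emph{good} if $Wa=\sigma_0+\sum_i\sigma_if_i$, where $W-1$ and the $\sigma_i$ are moderate SOS. Goodness is preserved by addition, by multiplication by a moderate SOS, and by cancelling such a factor $W$.

We claim that if $a,b$ are good and $1/\kappa\ge1$ is moderate, then $ab+\kappa$ is good. For $0<\gamma\le1/2$ put $t=a+b+2\gamma$ and $w=(a+\gamma)(b+\gamma)$. The ball bound gives a moderate $M\ge4$, independent of $\gamma$, such that $M-t$ and $M+w$ are good. Take $\gamma=\kappa/(M+1)$. The polynomial $tw=(a+\gamma)^2(b+\gamma)+(b+\gamma)^2(a+\gamma)$ is also good.

Let $(\lambda_i)$ list the powers of $2$ in $[\gamma,M]$, each repeated $\lceil\log(M/\gamma)\rceil$ times, and put
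\[P(t)=\prod_i(1-t/\lambda_i)^2,\qquad W(t)=\prod_i(1+t^2/\lambda_i^2).\]
Corresponding factors differ by $2t/\lambda_i$, so telescoping gives $W=P+t\sigma$ with $\sigma$ a moderate SOS. Hence $Ww+MP=P(w+M)+\sigma tw$ is good.

For a real $t\in[2\gamma,M]$, every factor of $P/W$ is at most $1$, and those with $1\le t/\lambda_i\le2$ are at most $1/5$. Thus $\gamma W-MP\ge0$ on this interval, and
\[\gamma W-MP=(t-2\gamma)\sigma_1(t)+(M-t)\sigma_2(t).\]
The SOS $\sigma_1,\sigma_2$ are moderate, since they are bounded by the left side on $[2,3]$. So $\gamma W-MP$ is good. Adding and cancelling $W$, we see that $w+\gamma=ab+\gamma(t-\gamma+1)$ is good. Adding $\gamma(M-t)+\gamma^2$ proves the claim.

By induction and the ball bound, $\prod_{i\in I}f_i+\kappa$ is good for every $I$ and every moderate $1/\kappa$. So $-1+\kappa\sum_I\sigma_I$ is good, and for small enough $\kappa$ so is $-1/2$. Thus some $-W/2$ lies in the module, and we add $(W-1)/2$.
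\end{proof}

Let $u$ be a vector of indeterminates for the coefficients of $g,h_2,\dots,h_m$, regarded as polynomials of degree at most $k$ in $\y$. We write $g_u$, $h_{j,u}$ (with $h_{1,u}=h_1$) and $\phi^\eta(u)$ for the corresponding data and relaxed value. Our instance is a polynomial map $\x\mapsto u(\x)$ with $\|u\|_2\le\sqrt m$, and $\Phi^\eta=\phi^\eta\circ u$.

\begin{prop}\label{local}
There are finitely many finite sets $\mathcal Q_\iota\subset\R[u,\ell,\eta]$, depending only on $k,p,m$, with the following properties.

{\rm(a)} If $\eta>0$ and $\phi^\eta(u)\le\ell-\eta$, then for some $\iota$ all $q\in\mathcal Q_\iota$ satisfy $q(u,\ell,\eta)\ge0$.

{\rm(b)} Let $\Lambda\ge2$, $\delta,\eta\in[e^{-\Lambda},1]$, $1\le R\le e^\Lambda$ and $|\ell|,|\bar u|\le R$. For suitable constants put $\kappa=\exp(-\Lambda^C)$ and $\Theta(u)=\exp(\Lambda^C)(1+|u|^2)^{\lceil\Lambda^C\rceil}$. For any $\iota$, let $\mathcal A\subset\R[u]$ consist of $a^0=\delta^2-|u-\bar u|^2$ and the polynomials $q(\cdot,\ell,\eta)+\kappa$, $q\in\mathcal Q_\iota$. Then
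\begin{equation}\label{cert}
\ell+C\delta-g_u=\sigma_0+\sum_j\sigma_jh_{j,u}+\sum_{a\in\mathcal A}\sigma_a\,a,
\end{equation}
with multipliers that are SOS in $(u,\y)$, and each $\Theta-\sigma_a$ lies in the quadratic module of $h_1$. All terms of these representations have degree at most $\Lambda^CR/\delta$.
\end{prop}
\begin{proof}
Let $\mathcal F$ be the set of $(u,\ell,\eta)$ such that $g_u(\y)\le\ell-\eta$ whenever $|\y|\le1$ and $h_{j,u}(\y)>-\eta$ for all $j\ge2$. It is closed and semi-algebraic, so it is a finite union of sets $\{q\ge0\ \forall q\in\mathcal Q_\iota\}$ \cite[Theorem 2.7.2]{BCR}. This gives (a).

Fix $\iota$. The polynomials $q\in\mathcal Q_\iota$, $\eta$, $h_{j,u}$ and $g_u-\ell$ can all be nonnegative only where $\eta=0$. By the Krivine--Stengle theorem \cite[Theorem 4.4.2]{BCR}, some $-\eta^{2l}$ belongs to the preordering that they generate in $\R[u,\ell,\eta,\y]$. This identity depends only on $k,p,m,\iota$.

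Specialize $\ell$ and $\eta$, divide by $\eta^{2l}$, add the generator $4R^2-|u|^2$, and apply Lemma \ref{put} with $v=(u,\y)$. We obtain a moderate representation of $-1$ in the quadratic module. By the ball bound, we still have one after replacing each $q$ by $q+\kappa$, if the exponent defining $\kappa$ is large enough.

Write $a\preceq b$ if $b-a$ is in the quadratic module generated by the $h_{j,u}$ and $\mathcal A$. The polynomial $4R^2-|u|^2-2a^0$ is SOS. Completing squares gives
\[\pm(g_u-g_{\bar u})\preceq|u-\bar u|^2/(2\delta)+C\delta\preceq C_1\delta.\]
Put $T(\y)=\ell+C_1\delta-g_{\bar u}(\y)$, so that $\ell-g_u\preceq T$. The representation of $-1$ now yields
\[1\preceq\sigma T,\qquad\sigma\preceq M,\]
where the SOS $\sigma$, the constant $M\ge1$ and all multipliers are moderate. Also, $R'\pm T$ lie in the module of $h_1$, in bounded degree, for some $R'=CR$.

Let $\zeta^2=\delta/(R'^2M)$. There is a univariate $\chi$ of degree at most $\Lambda^CR/\delta$ with
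\[|\chi|\le2\ \text{ on }[-R',R'],\qquad\chi\ge1\ \text{ on }[-R',-\delta],\qquad|\chi|\le\zeta\ \text{ on }[0,R'].\]
Indeed, Jackson's theorem gives a polynomial $b$ of degree $O(R'/\delta)$ whose values on these three intervals lie in $[0,1]$, $[3/4,1]$ and $[0,1/4]$. Take $\chi=2\sum_{i>l/2}\binom lib^i(1-b)^{l-i}$ with an odd $l=O(\log(2/\zeta))$.

The polynomials $t+\delta+R'\chi^2$, $R'\zeta^2-t\chi^2$ and $4-\chi^2$ are nonnegative on $[-R',R']$. By Markov--Luk\'acs, at $t=T$ they lie in the module of $h_1$. Therefore
\[-T-\delta\preceq R'\chi(T)^2\preceq R'\sigma\,T\chi(T)^2\preceq R'^2\zeta^2\sigma\preceq\delta.\]
Together with $g_u\preceq g_{\bar u}+C_1\delta$, this is \eqref{cert}.

Each $\sigma_a$ has the form $\chi(T)^2\sigma'+\sigma''$ with moderate SOS $\sigma',\sigma''$. In the module of $h_1$ it is bounded by $4\sigma'+\sigma''$, and then, monomial by monomial, by $\Theta$. The degree bounds follow from that of $\chi$.
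\end{proof}

\subsection{Gluing certificates}
Let $V\in\R[\x]_K^N$, where $N\ge2$, and $K$, $N$, $\|V\|_2$ are bounded by a constant. Let $r\ge\log d$ be a multiple of $8$, and put
\[\tau=r^5/\sqrt d,\qquad\G=\G_\tau+e^{-2r}I.\]
We assume $\tau\le1/(3K)$. Let $\x$ have law $\mu$. Independently, let $\xi=(\xi_1,\dots,\xi_r)\in(\R^N)^r$ have density $c_r(1+|\xi|^2/r)^{-2Nr}$. Integration over the unit cube shows that $c_r\le e^{Cr}$. The \emph{observation} is
\[Z=(Z_1,\dots,Z_r),\qquad Z_i=V(\x)+\G(\x)^{1/2}\xi_i.\]
A beta integral gives, for $1\le j\le r$,
\begin{equation}\label{mom}
\E(|\xi|^2/r)^j=\prod_{i=1}^j\frac{Nr/2+i-1}{3Nr/2-i}\le1.
\end{equation}
In particular $\E|\xi_1|^2\le1$ and $\E|Z|^4\le Cr^2$. So the ball $\cZ=\{z:|z|\le e^r\}$ satisfies
\begin{equation}\label{tail}
\Pr(Z\notin\cZ)\le Cr^2e^{-4r},\qquad\E[|Z|^2;Z\notin\cZ]\le Cr^2e^{-2r}.
\end{equation}

\begin{theorem}\label{glue}
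Let $d$ exceed a suitable constant. For $z\in\cZ$ let $\psi_z\in\R[\x]_{r^2}$ and $g_z\in\R[\x,\y]_k$ depend measurably on $z$. Suppose that $\|\psi_z\|_2,\|g_z\|\le e^{r^3}$ and $\psi_z-g_z\in Q_{\lfloor d/2\rfloor}$. Then
\[\rho_d^*\le\E[\psi_Z(\x);Z\in\cZ]+C\big\|g-\E[g_Z1_{Z\in\cZ}\mid\x]\big\|+1/d.\]
\end{theorem}
\begin{proof}
As a function of $g\in\R[\x,\y]_{2d}$, the value $\rho_d^*$ is finite and sublinear. By the Hahn--Banach theorem there is a linear form $L$ with $L(g)=\rho_d^*$, $L\ge0$ on $Q_d$, and $L(q)=\int q\,d\mu$ on $\R[\x]_{2d}$. The Cauchy--Schwarz inequality and $1-\y^{2\beta}\in Q_k$ give
\begin{equation}\label{cs}
|L(ab\,\y^\beta)|\le\|a\|_2\|b\|_2\qquad(a,b\in\R[\x]_{d-k},\ \deg\y^\beta\le k).
\end{equation}

By the matrix determinant lemma, the density of $Z$ given $\x$ is
\[c_r\frac{(\det\G)^{2Nr-r/2}}{T_z^{2Nr}},\qquad T_z=\frac1r\sum_{i=1}^r\det\big(\G+(V-z_i)(V-z_i)^T\big).\]
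This equals $(A/S_z)^2$, where $S_z=(e^{2Nr}T_z)^{Nr}$ and $A$ is a constant multiple of $(\det\G)^{Nr-r/4}$. Both are polynomials of degree at most $Cr$, and $S_z\ge1$ on $\B$. For $z\in\cZ$, \eqref{cw} gives $\|A^2\|_2,\|S_z^2\|_2\le e^{Cr^2}$. By Lemma \ref{reg}, $S_z$ and $S_z^2$ are $(Cr/\tau)$-regular.

Let $s_z$ and $s_z'$ minimize $\|1-S_zs\|_2$ and $\|1-S_z^2s\|_2$ over $\R[\x]_{\lfloor d/4\rfloor}$. They are continuous in $z$ and have $L_2$ norm at most $1$. By Lemma \ref{inv}, both residuals have norm at most $e^{-cr^4}$. As $S_z\ge1$, we get $\|s_z-S_zs_z'\|_2\le2e^{-cr^4}$. We also have
\[s_z^2-s_z'=s_z(s_z-S_zs_z')-s_z'(1-S_zs_z),\]
and $|s_z'-S_z^{-2}|\le|1-S_z^2s_z'|$ on $\B$.

By \eqref{mult}, multiplication by $A^2\psi_z$, or by a coefficient of $A^2g_z$, increases the norm of an element of $\R[\x]_d$ by a factor at most $e^{Cr^3}$. Using \eqref{cs}, each of the quantities
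\[\big|L\big(A^2(s_z^2-s_z')g_z\big)\big|,\qquad\Big|\int A^2(s_z^2-S_z^{-2})\psi_z\,d\mu\Big|,\qquad\big\|A^2(s_z'-S_z^{-2})g_z\big\|\]
is therefore at most $e^{-cr^4}$. So are their integrals over $\cZ$, whose volume is at most $e^{Cr^2}$.

Put $\tilde g=\int_\cZ A^2s_z'g_z\,dz$, which is a polynomial. Since $\deg(As_z)\le d/2$, we have $(As_z)^2(\psi_z-g_z)\in Q_d$. The first two estimates give
\[L(\tilde g)\le\int_\cZ\int(As_z)^2\psi_z\,d\mu\,dz+e^{-cr^4}\le\E[\psi_Z(\x);Z\in\cZ]+2e^{-cr^4}.\]
The third gives $\|\tilde g-\E[g_Z1_{Z\in\cZ}\mid\x]\|\le e^{-cr^4}$. Finally, $L(g-\tilde g)\le C\|g-\tilde g\|$ by \eqref{cs}.
\end{proof}

\subsection{A fixed index set}
\begin{theorem}\label{thA}
Suppose that $h_1,\dots,h_m$ do not depend on $\x$. There is a constant $C$, depending only on these polynomials and on $k$, such that for all $n$, all $g$ of degree at most $k$ and all $d\ge k$,
\[e_d\le C\,\|g\|\,\frac{(\log d)^C}{d}.\]
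\end{theorem}
\begin{proof}
By \eqref{triv} we may assume that $d$ is large. Let $\Y$ be the index set. Write $g=V(\x)\cdot b(\y)$, where $b$ lists the monomials of degree at most $k$. The function $F(v)=\max_{\y\in\Y}v\cdot b(\y)$ is convex and $C$-Lipschitz, and $\Phi=F(V)$.

By the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}, a point of the unit ball with all $h_j\ge-\eta$ is within $C\eta^{1/C}$ of $\Y$. Choose $\Lambda=C\log d$ large enough and put $\eta=e^{-\Lambda}$. For a unit vector $v$, let $\bar u$ list the coefficients of $v\cdot b,h_2,\dots,h_m$. Then $\ell:=\phi^\eta(\bar u)+\eta\le F(v)+1/d$.

Apply Proposition \ref{local} with $R=C$, with $\delta=\Lambda^{C'}/d$ for a large $C'$, and with the index $\iota$ given by (a). Evaluate \eqref{cert} at $u=\bar u$, where every $a\in\mathcal A$ is nonnegative. By homogeneity,
\[F(v)+C\delta|v|-v\cdot b\in Q_{\lfloor d/2\rfloor}\qquad\text{for all }v.\]

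Use Theorem \ref{glue} with $2\log d\le r<2\log d+8$, $g_z=z_1\cdot b$ and $\psi_z=F(z_1)+C\delta|z_1|$. Since $\E[Z_1\mid\x]=V$, the bounds \eqref{tail} give $\rho_d^*\le\E F(Z_1)+C\delta$. The matrices $\G^{1/2}$ and $\G_\tau^{1/2}$ differ by at most $e^{-r}$ in operator norm, and $\xi_1$ is symmetric. So Lemma \ref{conv} gives
\[\E F(Z_1)\le\int\Phi\,d\mu+C\tau^2+Ce^{-r}.\]
As $\tau^2=r^{10}/d$, the proof is complete.
\end{proof}

\subsection{A variable index set}
\begin{theorem}\label{thB}
There is a constant $C=C(k,p,m)$ such that for all $n$, all data as above, all $d\ge k$ and all $\eta\in(0,1]$,
\[\rho_d^*\le\int\Phi^\eta\,d\mu+C\,\|g\|\,\frac{(\log(2d/\eta))^C}{\sqrt d}.\]
\end{theorem}
\begin{proof}
Replacing $\eta$ by $\eta/(2d)$, we assume $\eta\le1/(2d)$ and put $\Lambda=\log(1/\eta)$. Let $k'\ge1$ bound the degrees of the polynomials in the sets $\mathcal Q_\iota$. Let $V(\x)$ list the monomials in $u(\x)$ of degree at most $k'$. Then $K=kk'$ bounds its degree, and $\|V\|_2\le C$ by \eqref{cw}.

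Let $r$ be the least multiple of $8$ above $\Lambda^{C_2}$, where $C_2$ is large compared with the constants of Proposition \ref{local}. Put
\[R=\Lambda^{K+1},\qquad\delta=r^{K+1}\tau,\qquad j=r/8.\]
We show that $\rho_d^*\le\int\Phi^\eta\,d\mu+CR^2\delta$. By \eqref{triv} we may assume that $R^2\delta$ is below a small constant. Then $d$ is large, and the parameters are admissible in Proposition \ref{local} and Theorem \ref{glue}.

\emph{Step 1: tests.} A \emph{level} is a number $\ell\in\delta\mathbb Z\cap[-R,R]$. A \emph{test} is a polynomial $a=q(\cdot,\ell,\eta)+\kappa$, with $\ell$ a level and $q$ in some $\mathcal Q_\iota$. There are at most $Cd$ tests. We identify a test with its coefficient vector, so that $a(u(\x))=a\cdot V(\x)$ and $|a|\le R^C$. Given $z$, put $a_i=a\cdot z_i$. The test $a$ \emph{passes} if
\[a_1\ge\frac\kappa2+2\Big(\sum_{i=2}^r(a_i-a_1)^2\Big)^{1/2}.\]
We say that $z$ \emph{accepts} $\ell$ if $|z_1|\le R$ and, for some $\iota$, all tests arising from $\ell$ and $\mathcal Q_\iota$ pass.

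\emph{Step 2: majorants.} If $z$ accepts no level, let $\psi_z=\psi^0$. Otherwise let $\ell(z)$ be the least accepted level, and let $\bar u$ be the part of $z_1$ indexed by the linear monomials. For $a^0$ and for each passed test $a$, put
\[P_{a^0}=\delta^2\Big(\frac{|u-\bar u|^2}{\delta^2}\Big)^{2j},\qquad P_a=a_1\Big(\frac{a(u)-a_1}{a_1}\Big)^{2j}.\]
These are squares. Since $1+t+t^{2j}\ge0$ on $\R$, each $a+P_a$ is SOS, including for $a=a^0$. With $u=u(\x)$, define
\[\psi_z=\ell(z)+C\delta+\Theta\sum_aP_a,\]
where $C$ is the constant in \eqref{cert} and the sum runs over $a^0$ and all passed tests. The identity
\[\sigma_aa+\Theta P_a=\sigma_a(a+P_a)+(\Theta-\sigma_a)P_a\]
and \eqref{cert} show that $\psi_z-g\in Q_{\lfloor d/2\rfloor}$. Indeed, all degrees are at most $C(\Lambda^CR/\delta+r)\le C\sqrt d$. Moreover $\deg\psi_z\le r^2$, and $\|\psi_z\|_2\le e^{r^3}$ by \eqref{cw} and $a_1\ge\kappa/2$. Theorem \ref{glue} with $g_z=g$, together with \eqref{tail}, gives
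\begin{equation}\label{red}
\rho_d^*\le\E[\psi_Z(\x);Z\in\cZ]+C/d.
\end{equation}

\emph{Step 3: the penalties are negligible.} Set $P_a=0$ when it does not occur in $\psi_Z$. Fix $\x$ and a nonzero test $a$ (a zero test never passes). The vector $(a_i-a(u))_{i\le r}$ has a rotation invariant law in $\R^r$, so its direction is that of a standard Gaussian vector $(\gamma_i)$. The sum $\sum_{i\ge2}(\gamma_i-\gamma_1)^2$ is at least $\min_t\sum_{i\ge2}(\gamma_i-t)^2$. The latter is a chi-square variable with $r-2$ degrees of freedom, independent of $\gamma_1$. Hence
\[\E[P_a\mid\x]\le R^C4^{-j}\prod_{i=1}^j\frac{2i-1}{r-2-2i}\le R^C4^{-j}.\]
Next, $|u-\bar u|^2\le|\xi|^2\operatorname{tr}\G$, and $\|\operatorname{tr}\G\|_{4j}\le Cr^{2K}\tau^2$ by \eqref{cw}. So \eqref{mom} gives $\|\E[P_{a^0}\mid\x]\|_2\le(C/r)^{2j}\le4^{-j}$. Finally, $\|\Theta\circ u\|_2\le\exp(\Lambda^C)$ with $C$ independent of $C_2$. By the choice of $C_2$, we obtain $\E[\Theta\sum_aP_a]\le1/d$.

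\emph{Step 4: valid levels are rarely rejected.} By \eqref{cw} with $t=2\Lambda$ and Markov's inequality, the set
\[\Omega=\{\x:|V(\x)|+|\Phi^\eta(\x)|+2\le R\}\]
has measure at least $1-d^{-2}$.

Let $a=q+\kappa$ be a test, with $\ell$ and $\eta$ substituted in $q$. Then $|a_i-a(u)|\le\gamma|\xi_i|$, where $\gamma=G_\tau(q\circ u)^{1/2}+e^{-r}|a|$. So $a$ passes if $|\xi|\le2\sqrt r$ and $q(u)+\kappa/2\ge10r\gamma$. Since $10re^{-r}|a|\le\kappa/2$, Lemma \ref{anti} and \eqref{mom} give
\[\Pr\big(q(u(\x))\ge0\text{ and }a\text{ does not pass}\big)\le Cr\tau+4^{-r}\le C\delta.\]
Also $\Pr(\x\in\Omega,\ |Z_1|>R)\le\E|Z_1-V|^2\le C\tau^2$.

Call a level $\ell$ \emph{missed} if $\x\in\Omega$, $\ell\ge\Phi^\eta(\x)+\eta$, and $Z$ does not accept $\ell$. By Proposition \ref{local}(a), each level is missed with probability at most $C\delta$. So the number $\nu$ of missed levels satisfies $\E\nu\le CR$.

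\emph{Step 5: conclusion.} Suppose that $\x\in\Omega$, $Z\in\cZ$ and some level is accepted. Every level in $[\Phi^\eta(\x)+\eta,\ell(Z))$ is missed, and so
\[\ell(Z)\le\Phi^\eta(\x)+\eta+\delta+\delta\nu.\]
The complementary event has probability at most $C\delta$, as one sees by considering the top level. Apart from the penalties, $|\psi_Z|$ and $|\Phi^\eta|$ are at most $C(R+|V|^2)$. That event therefore contributes at most $CR^2\delta$ on $\Omega$, and at most $CR/d$ off $\Omega$ by Cauchy--Schwarz. With Step 3 and \eqref{red}, this proves the theorem.
\end{proof}

One cannot simply replace $\Phi^\eta$ by $\Phi$ in a bound that is uniform in the data. Take $g=y$ and $h_2=-(y^2+\kappa)(y+\frac12)$ with $\kappa>0$, so that $\Y=[-1,-\frac12]$. Let $\nu$ put mass $3/4$ at $0$ and spread mass $1/4$ uniformly on $\Y$. For fixed $d$, the localizing matrix of $h_2$ under $\mu\otimes\nu$ is positive definite at $\kappa=0$, hence also for small $\kappa$. Then $\rho_d^*\ge-3/16$ and $e_d\ge5/16$. However, the size of the input controls $\eta$.

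\begin{corollary}\label{corint}
Suppose that, before normalization, $g$ and the $h_j$ have integer coefficients of modulus at most $H$. Then, for $d\ge k$,
\[e_d\le C\|g\|(\log(2ndH))^C/\sqrt d.\]
\end{corollary}
\begin{proof}
Let $u(\x)$ be the unnormalized coefficient vector and put $M=2ndH$, so that $|u|\le M^C$ on $\B$. A nonzero integer polynomial of bounded degree has $L_2$ norm at least $c$, as a top degree Legendre coefficient shows. In particular we may assume $\|g\|\ge c$.

When the inner problem is feasible and $\delta>0$, let
\[\vartheta(u,\delta)=\sup\{\eta\in[0,1]:\phi^\eta(u)\le\phi^0(u)+\delta\}.\]
This is positive by compactness. By quantifier elimination, its graph is described by the signs of finitely many polynomials $F_i\in\mathbb Z[u,\delta,t]$. Each fibre is a single point, so $\vartheta(u,\delta)$ is a root of some $F_i(u,\delta,\cdot)\not\equiv0$. Cauchy's bound gives $\vartheta(u(\x),1/d)\ge M^{-C}|a(\x)|$, where $a(\x)$ is a nonzero coefficient of some $F_i(u(\x),1/d,\cdot)$.

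After multiplication by a bounded power of $d$, each such coefficient is an integer polynomial in $\x$ of bounded degree. By \eqref{cw}, those that are not identically zero exceed $M^{-C}$ in modulus outside a set of measure $Cd^{-2}$. So $\int(\phi^\eta\circ u-\Phi)\,d\mu\le C\|g\|/d$ for some $\eta=M^{-C}$. Normalizing the $h_j$ costs a further factor $M^{-C}$ in $\eta$, and Theorem \ref{thB} applies.
\end{proof}

\subsection{Consequence for the algorithm}
Let $\Phi_d$ be feasible in \eqref{sdp} and optimal within $\|g\|/d$, and put $e_d'=e_d+\|g\|/d$. The algorithm of \cite{sip} computes
\[f_d^\epsilon=\inf\{f(\x):\x\in\X,\ \Phi_d(\x)\le\epsilon\}.\]
The bounds above give a quantitative counterpart of \cite[Theorem 3.4]{sip}.

\begin{corollary}
Let $\epsilon>0$ and $t\in\R$.

{\rm(a)} If $\mu\{\x\in\X:\Phi\le0,\ f\le t\}>e_d'/\epsilon$, then $f_d^\epsilon\le t$.

{\rm(b)} If $\mu\{\x\in\X:\Phi\le-\epsilon,\ f\le t\}>e_d'/\epsilon$, then $f^*\le f_d^0\le t$.
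\end{corollary}
\begin{proof}
By Markov's inequality, $\mu(\Phi_d-\Phi>\epsilon)\le e_d'/\epsilon$. So each of the two sets contains a point where $\Phi_d\le\Phi+\epsilon$. The inequality $f^*\le f_d^0$ follows from $\Phi_d\ge\Phi$.
\end{proof}

For a fixed index set and $\|g\|=1$, an order $d$ of about $1/(\epsilon\delta)$, up to logarithms, therefore discards feasible points of total measure at most $\delta$, whatever $n$ is.

\subsection{The exponents are optimal}
Let $p=1$ and $U_1=\sqrt{3/n}\sum_ix_i$, so that $\|U_1\|_2=1$. We use two examples with $k=2$.
\begin{itemize}
\item[(i)] $g=yU_1$ and $\Y=[-1,1]$. Here $\Phi=|U_1|$.
\item[(ii)] $g=y$ and $h_2=yU_1$. Here $\Phi=1_{U_1\ge0}$.
\end{itemize}
In (ii), \eqref{cw} gives $\int(\Phi^\eta-\Phi)\,d\mu\le C\sqrt\eta$, which is $O(1/d)$ for $\eta=d^{-2}$. So the next result shows that both Theorem \ref{thA} and Theorem \ref{thB} are sharp up to logarithms.

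\begin{theorem}\label{thC}
There is an absolute $c>0$ such that, for every $d\ge2$, one has $\liminf_ne_d\ge c/d$ in {\rm(i)} and $\liminf_ne_d\ge c/\sqrt d$ in {\rm(ii)}. The same bounds hold for the $L_1$ error of any polynomial majorants of $\Phi$ on $\B$ of degree at most $2d$.
\end{theorem}
\begin{proof}
Write $\Phi=\varphi(U_1)$. Let $q_n\ge\Phi$ be majorants whose integrals have a finite limit along a subsequence. By averaging, we may assume that they are symmetric. Then $q_n=P_n(U_1,\dots,U_{2d})$ with $\deg P_n\le2d$, where $U_l=n^{-1/2}\sum_iL_l(x_i)$ and the $L_l$ are the orthonormal Legendre polynomials.

The vector $U$ tends to a standard Gaussian vector, in law and with all moments. By \eqref{cw} the norms $\|q_n\|_2$ are bounded, so the $P_n$ have bounded coefficients. Pass to a limit and integrate out all variables but the first. We obtain $P\in\R[t]_{2d}$ with $P\ge\varphi$ almost everywhere. The limiting error is $\E(P-\varphi)(\gamma)$, where $\gamma$ is standard Gaussian.

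(i) Let $w_j(t)=\E[\gamma^{2j}e^{i\sqrt3\,t\gamma}]/\E\gamma^{2j}$. The binomial formula gives $\E(\gamma^2+a^2)^j\le e^{a^2}\E\gamma^{2j}$. Shifting the contour by $ia$, with $a=t/\sqrt3$, therefore gives $|w_j(t)|\le e^{-t^2/2}$. Moreover $w_j=-w_{j-1}''/(6j-3)$ and $w_j(0)=1$. Hence $w_{d+1}$ is orthogonal to $P$ for Lebesgue measure, and
\[\int(P-|t|)e^{-t^2/2}\,dt\ge\int(P-|t|)w_{d+1}\,dt=\frac2{6d+3}.\]

(ii) The polynomial $\sigma(t)=P(t)+P(-t)-1$ is nonnegative, hence SOS. It satisfies $\sigma(0)\ge1$, and $\E\sigma(\gamma)$ is twice the limiting error. With $H_l$ the orthonormal Hermite polynomials, the Cauchy--Schwarz inequality gives
\[1\le\E\sigma(\gamma)\sum_{l\le d}H_l(0)^2=\E\sigma(\gamma)\sum_{i\le d/2}4^{-i}\binom{2i}i\le C\sqrt d\;\E\sigma(\gamma).\qedhere\]
\end{proof}

\section{Conclusion}
The order of the joint+marginal hierarchy needed for a given $L_1$ accuracy is governed by the inner problem, and not by the number of decision variables. Up to logarithms, the worst-case rate over all dimensions is $1/d$ for a fixed index set. For a variable one it is $1/\sqrt d$, in the sense of Theorem \ref{thB}. This supports running the algorithm of \cite{sip} at a fixed order, also for dense data.

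The guarantee concerns the value function and the measure of the discarded feasible points. It gives no dimension-free bound on $f_d^\epsilon-f^*$, since the nearly optimal points may have exponentially small measure. We have not tracked the dependence of the constants on $k,p,m$, and we do not know whether the logarithms in Theorem \ref{thA} can be removed.

\end{document}
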